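# On the feasible sets of the Karush–Kuhn–Tucker reformulations of the bilevel optimization problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bilevel optimization problem; KKT reformulation; Basic CQ; Monotone variational inequality; Topological manifold

**Abstract.** Dempe and Zemkoho compared the classical and the primal KKT reformulation of a bilevel program with convex lower level under two assumptions: the lower level MFCQ, and the basic CQ at every lower level multiplier. We ask what these assumptions say about the feasible sets themselves. Wherever they hold, the bilevel feasible set is shown to be a topological manifold with boundary, and the map that forgets the multiplier is a limit of homeomorphisms. If they hold everywhere and the lower level solution sets are nonempty and bounded, then the feasible sets of both reformulations are homeomorphic to the upper level feasible set. Lower level solutions and multipliers need not be unique, and no genericity is assumed. Examples show that the manifold property can be lost when the basic CQ fails at a single multiplier, or when it is imposed on the primal reformulation instead.

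## 1. Introduction

Our subject is the optimistic bilevel problem

$$\text{minimize } F(x,y)\ \text{ subject to } x\in X,\ y\in S(x), \tag{1.1}$$

in which $S(x)\subseteq\mathbb R^m$ is the solution set of the lower level problem

$$\text{minimize } f(x,y)\ \text{ subject to } y\in K(x). \tag{1.2}$$

Here $X:=\{x\in\mathbb R^n\mid G(x)\le0\}$ and $K(x):=\{y\mid g(x,y)\le0\}$. The functions $F$ and $G:\mathbb R^n\to\mathbb R^k$ are $C^1$, while $f$ and $g:\mathbb R^{n+m}\to\mathbb R^p$ are $C^2$. The case $X=\mathbb R^n$ is covered by $G\equiv-1$. Except in Example 4.4, we assume that $f(x,\cdot)$ and all $g_i(x,\cdot)$ are convex for $x\in X$.

Following Dempe and Zemkoho [1], we consider two one level versions of (1.1). The *primal KKT reformulation* minimizes $F$ over

$$\mathcal F:=\{(x,y)\mid G(x)\le0,\ 0\in\nabla_yf(x,y)+N_{K(x)}(y)\}, \tag{1.3}$$

which is exactly the feasible set of (1.1). With $\mathcal L(x,y,u):=\nabla_yf(x,y)+\nabla_yg(x,y)^\top u$, the *classical KKT reformulation* minimizes $F$ over

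$$\mathcal C:=\{(x,y,u)\mid G(x)\le0,\ \mathcal L(x,y,u)=0,\ u\ge0,\ g(x,y)\le0,\ u^\top g(x,y)=0\}. \tag{1.4}$$

This is a mathematical program with complementarity constraints (MPCC). The two sets are linked by the projection $\pi:\mathcal C\to\mathcal F$, $\pi(x,y,u):=(x,y)$. Its fibers are copies of the multiplier sets $\Lambda(x,y):=\{u\mid(x,y,u)\in\mathcal C\}$. When $\pi$ is not injective, the classical reformulation may have local solutions that do not solve (1.1) locally; see Dempe and Dutta [2].

In [1, Corollaries 4.5 and 5.3], optimality conditions are obtained through both reformulations from the same pair of constraint qualifications (CQs). The first is the lower level Mangasarian–Fromovitz CQ (MFCQ) at $(\bar x,\bar y)$:

$$[\nabla_yg(\bar x,\bar y)^\top\beta=0,\ \beta\ge0,\ \beta^\top g(\bar x,\bar y)=0]\ \Longrightarrow\ \beta=0. \tag{1.5}$$

For the second, let $(\bar x,\bar y,\bar u)\in\mathcal C$ and put

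$$\eta:=\{i\mid g_i(\bar x,\bar y)<0\},\qquad \nu:=\{i\mid\bar u_i>0\},\qquad \mu:=\{i\mid \bar u_i=0=g_i(\bar x,\bar y)\}.$$

With all derivatives taken at this point, the *basic CQ* reads

$$\left.\begin{array}{l}\nabla G^\top\alpha+\nabla_xg^\top\beta+\nabla_x\mathcal L^\top\gamma=0\\ \nabla_yg^\top\beta+\nabla_y\mathcal L^\top\gamma=0\\ \alpha\ge0,\quad\alpha^\top G(\bar x)=0,\quad\beta_\eta=0,\quad\nabla_yg_\nu\,\gamma=0\\ \forall i\in\mu:\ (\beta_i>0\wedge\nabla_yg_i\,\gamma>0)\ \vee\ \beta_i(\nabla_yg_i\,\gamma)=0\end{array}\right\}\Longrightarrow(\alpha,\beta,\gamma)=0. \tag{1.6}$$

This is the condition given by (4.9)–(4.12) in [1]. In the display (4.3) of that paper, $\eta$ and $\nu$ appear interchanged.

**Definition 1.1.** A point $(x,y)\in\mathcal F$ is *regular* if (1.5) holds at $(x,y)$ and (1.6) holds at $(x,y,u)$ for all $u\in\Lambda(x,y)$. We write $\mathcal F^\circ$ for the set of regular points, and $\mathcal C^\circ:=\pi^{-1}(\mathcal F^\circ)$.

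Regularity is used in [1] to produce multipliers. Our question is how different the sets $\mathcal F$, $\mathcal C$ and $X$ can be under this assumption. The answer is given by the following two theorems.

**Theorem 1.2.** *The set $\mathcal F^\circ$ is open in $\mathcal F$, and $\pi:\mathcal C^\circ\to\mathcal F^\circ$ is a limit of homeomorphisms, uniformly on compact sets. Both $\mathcal C^\circ$ and $\mathcal F^\circ$ are $n$-dimensional topological manifolds with boundary. Their boundaries consist of the points at which some upper level constraint is active.*

**Theorem 1.3.** *Assume that every point of $\mathcal F$ is regular and that $S(x)$ is nonempty and bounded for every $x\in X$. Then the projection $\mathcal F\to X$ is a limit of homeomorphisms, uniformly on compact sets. In particular, $\mathcal F$, $\mathcal C$ and $X$ are homeomorphic.*

Thus $S$ may jump, and whole polytopes of multipliers may be collapsed by $\pi$, but the graph of $S$ is still a copy of $X$.

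Three lines of earlier work are close to these statements.

The first concerns generic parametric programs. Kojima and Hirabayashi [3] and Schecter [4] obtained manifolds of stationary points under transversality assumptions. Günzel [5,6] proved, for any number of parameters and data in general position, that the stationary points satisfying the MFCQ form a topological manifold. These results do not require convexity. Theorem 1.2 does, but it applies to a given problem with $C^2$ data, under a condition that permits the MPCC linear independence CQ to fail (Example 4.3).

The second concerns feasible sets of MPCCs. Jongen, Rückmann and Shikhman [7] showed that they are Lipschitz manifolds under a strong Mangasarian–Fromovitz condition. For general MPCCs the basic CQ is too weak for this (Example 4.4). We show that it suffices for $\mathcal C$, and we give explicit coordinates away from the boundary. This extends to underdetermined systems the fact that metric regularity of a monotone mapping implies strong regularity [8, Theorem 3G.5]. Such a result about $\mathcal C$ does not settle the question for $\mathcal F$, since collapsing even a family of tame arcs in a manifold can destroy the manifold property [9].

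The third consists of global parametrizations. Those of Minty [10] and of Kohlberg and Mertens [11] use a full set of perturbation parameters. The implicit programming approach [12] uses uniqueness of the lower level solution. Theorem 1.3 needs neither. It also avoids lower level linear independence at every $x$, which cannot in general be restored by small perturbations [13].

Section 2 collects the tools. Section 3 treats a parametric monotone variational inequality as an operator constraint, and Section 4 applies this to $\mathcal C$. Section 5 contains the passage from $\mathcal C$ to $\mathcal F$, the proofs of Theorems 1.2 and 1.3, and examples showing their limits.

Throughout, $H(x):=\max_jG_j(x)$. Manifolds and their boundaries may be empty. A map is *proper* if preimages of compact sets are compact.

## 2. Basic tools and background material

We write $N_A(\bar z)$ for the Mordukhovich normal cone to a closed set $A$. It consists of the limits of Fréchet normals at points tending to $\bar z$, and the mapping $N_A$ has closed graph. We use the following form of the Mordukhovich criterion [14, Theorem 9.43 and Example 9.44]: the restriction of a $C^1$ map $\psi$ to $A$ is metrically regular around $\bar z\in A$ if and only if $-\nabla\psi(\bar z)^\top v\in N_A(\bar z)$ implies $v=0$.

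A *Lipschitz chart* at $\bar\zeta\in\mathbb R^N$ is a bi-Lipschitz map from an open neighborhood of $\bar\zeta$ into $\mathbb R^N$. Its image is open by invariance of domain. Adding a map with sufficiently small Lipschitz constant gives another chart. A map is a *Lipschitz submersion* at $\bar\zeta$ if further components can be appended to make it a Lipschitz chart there. The Clarke generalized Jacobian is denoted by $\bar\partial$.

**Theorem 2.1** ([15, Theorem 7.1.1]). *Let $\Psi:\mathbb R^N\to\mathbb R^N$ be Lipschitz near $\bar\zeta$. If every matrix in $\bar\partial\Psi(\bar\zeta)$ is nonsingular, then $\Psi$ is a Lipschitz chart at $\bar\zeta$.*

The next result is Bing's shrinking criterion; see [16, Section 5]. We recall its standard Baire category proof because we need to keep track of a base point. Distances between maps are uniform distances.

**Theorem 2.2.** *Let $q:A\to A'$ be a continuous surjection between compact metric spaces, and let $a_0\in A$. Assume that for every $\varepsilon>0$ there is a homeomorphism $h$ of $A$ fixing $a_0$ such that*

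$$\operatorname{dist}(q\circ h,q)<\varepsilon,\qquad \operatorname{diam}h(q^{-1}(b))<\varepsilon\quad\text{for all }b\in A'.$$

*Then $q$ is a uniform limit of homeomorphisms that send $a_0$ to $q(a_0)$.*

**Proof.** Let $\mathcal E$ be the closure in $C(A,A')$ of the maps $q\circ h_0^{-1}$, where $h_0$ is a homeomorphism of $A$ fixing $a_0$. Its elements are surjective and send $a_0$ to $q(a_0)$. Those whose fibers all have diameter less than $1/i$ form an open subset $\mathcal E_i$.

This subset is dense. Indeed, given $h_0$, take $h$ as in the assumption. Then $q\circ h^{-1}\circ h_0^{-1}$ is $\varepsilon$-close to $q\circ h_0^{-1}$, and its fibers $h_0(h(q^{-1}(b)))$ are uniformly small for small $\varepsilon$. By Baire's theorem, $\bigcap_i\mathcal E_i$ is dense in $\mathcal E$, and it consists of homeomorphisms. □

The following auxiliary lemma will take care of the corners of $X$.

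**Lemma 2.3.** *Let a map $\Phi$ and real functions $\omega_1,\dots,\omega_l$ be Lipschitz near $\bar\zeta$, with all $\omega_j(\bar\zeta)=0$, and put $\omega:=\max_j\omega_j$. Assume that $(\Phi,\omega')$ is a Lipschitz submersion at $\bar\zeta$ for every convex combination $\omega'$ of the $\omega_j$. Then there is a Lipschitz chart $\Theta$ at $\bar\zeta$ that fixes the points where $\omega=\omega_1$ and satisfies*

$$(\Phi,\omega_1)\circ\Theta=(\Phi,\omega).$$

*In particular, $(\Phi,\omega)$ is a Lipschitz submersion at $\bar\zeta$.*

**Proof.** All statements are meant near $\bar\zeta$. We use induction on $l$, the case $l=1$ being trivial. Put $r:=\omega-\omega_1\ge0$ and $\omega^t:=\omega_1+tr$ for $t\in[0,1]$. Call $t$ and $t'$ equivalent if $(\Phi,\omega^t)\circ\Theta=(\Phi,\omega^{t'})$ for some chart $\Theta$ fixing $\{r=0\}$ pointwise. This is an equivalence relation, so it suffices to show that its classes are open.

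Fix $t$ and let $\tilde\omega:=\max_{j\ge2}((1-t)\omega_1+t\omega_j)$. Note that $\tilde\omega=\omega^t$ wherever $r>0$. By the induction hypothesis there is a chart $\Psi=(\Phi,\tilde\omega,R)$. For $t'$ near $t$, the map $\Psi':=(\Phi,\tilde\omega+(t'-t)r,R)$ is also a chart.

The chart $\Theta:=\Psi^{-1}\circ\Psi'$ preserves $\Phi$ and fixes $\{r=0\}$, where $\omega^t=\omega^{t'}$. Being injective, it maps $\{r>0\}$ into itself. On that set,

$$\omega^t\circ\Theta=\tilde\omega\circ\Theta=\tilde\omega+(t'-t)r=\omega^{t'}.\qquad\square$$

## 3. Monotone variational inequality as operator constraint

Let $W\subseteq\mathbb R^d$ be nonempty, closed and convex, with Euclidean projection $P$. Let $\phi:\mathbb R^{n+d}\to\mathbb R^d$ be $C^1$, and assume that $v^\top\nabla_w\phi(x,w)v\ge0$ for all $(x,w)\in X\times W$ and all $v$. Put

$$\Sigma(x):=\{w\mid0\in\phi(x,w)+N_W(w)\},\qquad\mathcal Z:=\{(x,w)\mid x\in X,\ w\in\Sigma(x)\}. \tag{3.1}$$

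The set $\mathcal Z$ is described by the operator constraint $(G(x),w,-\phi(x,w))\in\mathbb R^k_-\times\operatorname{gph}N_W$. For $(\bar x,\bar w)\in\mathcal Z$, write $B:=\nabla_x\phi(\bar x,\bar w)$ and $J:=\nabla_w\phi(\bar x,\bar w)$. The basic CQ of [1, Section 3] for this constraint is

$$\left.\begin{array}{l}\nabla G(\bar x)^\top\alpha+B^\top v=0,\quad\alpha\ge0,\quad\alpha^\top G(\bar x)=0\\ (-J^\top v,-v)\in N_{\operatorname{gph}N_W}(\bar w,-\phi(\bar x,\bar w))\end{array}\right\}\Longrightarrow(\alpha,v)=0. \tag{3.2}$$

We work with Robinson's normal map [17] and its zero set,

$$\Phi(x,s):=\phi(x,P(s))+s-P(s),\qquad\widetilde{\mathcal Z}:=\{(x,s)\mid H(x)\le0,\ \Phi(x,s)=0\}.$$

The locally Lipschitz maps $(x,w)\mapsto(x,w-\phi(x,w))$ and $(x,s)\mapsto(x,P(s))$ are mutually inverse bijections between $\mathcal Z$ and $\widetilde{\mathcal Z}$. We put $\bar s:=\bar w-\phi(\bar x,\bar w)$.

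### 3.1. Local coordinates

The inequality in the next lemma is standard; compare [18, Theorem 2.1]. We also need the case of equality.

**Lemma 3.1.** *Let $V\in\bar\partial P(\bar s)$ and $v=V(v+w^*)$. Then $\langle w^*,v\rangle\ge0$. If equality holds, then both $(w^*,-v)$ and $(-w^*,v)$ belong to $N_{\operatorname{gph}N_W}(\bar w,\bar s-\bar w)$.*

**Proof.** Put $b:=v+w^*$. Write $V=\sum_i\lambda_iV_i$ as a convex combination with $\lambda_i>0$, where each $V_i$ is a limit of Jacobians of $P$ at points tending to $\bar s$. Since $P$ is nonexpansive and is the gradient of a convex function, each $V_i$ is symmetric with eigenvalues in $[0,1]$. Hence all terms on the right of

$$\langle w^*,v\rangle=\sum_i\lambda_i\langle b-V_ib,V_ib\rangle+\sum_i\lambda_i\|V_ib-v\|^2$$

are nonnegative. In the case of equality, $v=V_1b$ and $w^*=(I-V_1)b$.

The map $s\mapsto(P(s),s-P(s))$ is a bi-Lipschitz parametrization of $\operatorname{gph}N_W$. At a point where $P$ has Jacobian $V'$, the vectors $\pm((I-V')b,-V'b)$ are orthogonal to the range of the derivative of this parametrization. They are therefore Fréchet normals. Now let $V'\to V_1$. □

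The coordinates below are obtained by feeding $B^\top w$ back into the parameter, in the spirit of output feedback for passive systems. Let

$$\Delta:=\Big\{\alpha\ge0\ \Big|\ \alpha^\top G(\bar x)=0,\ \sum\nolimits_j\alpha_j=1\Big\}.$$

**Theorem 3.2.** *Let $(\bar x,\bar w)\in\mathcal Z$.*

1. *If $H(\bar x)<0$, then (3.2) holds if and only if $(x,s)\mapsto(\Phi(x,s),\,x-B^\top P(s))$ is a Lipschitz chart at $(\bar x,\bar s)$.*
2. *If $H(\bar x)=0$, then (3.2) holds if and only if, for every $\alpha\in\Delta$, the vector $a:=\nabla G(\bar x)^\top\alpha$ is nonzero and*
$$(x,s)\mapsto\big(\Phi(x,s),\ \alpha^\top G(x),\ E^\top(x-B^\top P(s))\big) \tag{3.3}$$
*is a Lipschitz chart at $(\bar x,\bar s)$. Here the columns of $E$ form an orthonormal basis of $a^\perp$.*

**Proof.** We prove assertion 2. For assertion 1, take $E=I$ and omit the terms containing $\alpha$ or $a$.

Assume (3.2). Taking $v=0$ shows that $a\ne0$. By Theorem 2.1 and the chain rule [15, Section 2.6], it suffices to prove that

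$$\begin{pmatrix}B&JV+I-V\\ a^\top&0\\ E^\top&-E^\top B^\top V\end{pmatrix}$$

is nonsingular for every $V\in\bar\partial P(\bar s)$. Let $(v,\theta,\lambda)$ be a left null vector, and put $w^*:=BE\lambda-J^\top v$. Since $V$ is symmetric,

$$B^\top v+\theta a+E\lambda=0,\qquad v=V(v+w^*).$$

The first equation gives $E^\top B^\top v=-\lambda$. Lemma 3.1 therefore yields

$$0\le\langle w^*,v\rangle=-\|\lambda\|^2-v^\top Jv\le0.$$

Thus $\lambda=0$ and $w^*=-J^\top v$, and both $\pm(-J^\top v,-v)$ are normal to $\operatorname{gph}N_W$. After changing the sign of the null vector if necessary, $\theta\ge0$. Applying (3.2) to $(\theta\alpha,v)$ gives $\theta=0$ and $v=0$.

Conversely, if (3.3) is a chart, then $(\Phi,\alpha^\top G)$ is metrically regular around $(\bar x,\bar s)$. By the parametrization of $\operatorname{gph}N_W$ used above, so is the restriction of

$$(x,w,w')\mapsto(\phi(x,w)+w',\,\alpha^\top G(x))$$

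to $\mathbb R^n\times\operatorname{gph}N_W$. The Mordukhovich criterion now gives (3.2) for all pairs of the form $(\theta\alpha,v)$. Every pair occurring in (3.2) has this form for some $\alpha\in\Delta$. □

**Corollary 3.3.** *Let (3.2) hold at $(\bar x,\bar w)\in\mathcal Z$. Then there is a bi-Lipschitz map $\kappa$ on an open neighborhood $U$ of $(\bar x,\bar w)$ in $\mathcal Z$ with the following properties.*

1. *If $H(\bar x)<0$, then $\kappa(x,w)=x-B^\top w$ and $\kappa(U)$ is open in $\mathbb R^n$.*
2. *If $H(\bar x)=0$ and $j$ is a given index with $G_j(\bar x)=0$, then $\kappa(U)$ is relatively open in $\mathbb R_-\times\mathbb R^{n-1}$, the first component of $\kappa$ is $H(x)$, and*
$$\kappa(x,w)=\big(0,\,E^\top(x-B^\top w)\big)\quad\text{whenever }G_j(x)=0.$$
*Here $E$ corresponds to $a=\nabla G_j(\bar x)$. Moreover, $(\Phi,H)$ is a Lipschitz submersion at $(\bar x,\bar s)$.*

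**Proof.** In the first case, restrict the chart of Theorem 3.2 to $\{\Phi=0\}$.

In the second case, Theorem 3.2 allows us to apply Lemma 2.3 to the active upper level constraints, with $\omega_1=G_j$. Their maximum is $H$ near $\bar x$. Let $\Psi$ be the chart (3.3) for the $j$-th unit vector $\alpha$. Then $\Psi\circ\Theta$ is a chart whose leading components are $(\Phi,H)$. Restrict it to $\widetilde{\mathcal Z}$ and drop the component $\Phi$. At points of $\widetilde{\mathcal Z}$ with $G_j=0$ we have $H=G_j$, so $\Theta$ fixes these points. This gives the formula for $\kappa$. □

### 3.2. A global parametrization

We use three standard facts about variational inequalities with a continuous operator over a nonempty closed convex set [19, Chapter 2]. A solution exists if the set is compact. The solution set is convex if the operator is monotone. There is exactly one solution if the operator is strongly monotone.

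**Lemma 3.4.** *If $\Sigma(x)$ is nonempty and bounded for all $x\in X$, then the projection $\mathcal Z\to X$ is proper.*

**Proof.** Since $\mathcal Z$ is closed, we only need to show that $\Sigma$ is locally bounded on $X$. Fix $\bar x\in X$ and an open ball $O\supseteq\Sigma(\bar x)$. Let $\Sigma'(x)$ be the solution set obtained when $W$ is replaced by $W\cap\overline O$. On $X$, this mapping has closed graph and nonempty convex values, and

$$\Sigma(x)\cap\overline O\subseteq\Sigma'(x),\qquad\Sigma'(x)\cap O\subseteq\Sigma(x).$$

Hence $\Sigma(\bar x)=\Sigma'(\bar x)\cap O$ is open and closed in $\Sigma'(\bar x)$, which gives $\Sigma'(\bar x)\subseteq O$. It follows that $\Sigma'(x)\subseteq O$ for $x\in X$ near $\bar x$. For such $x$, the convex set $\Sigma(x)$ meets $O$ but not its boundary, so it lies in $O$. □

The next proof compares $\mathcal Z$ with a Tikhonov regularization. Patching local homeomorphisms in this way is familiar from the stability theory of feasible sets; cf. [7,20].

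**Theorem 3.5.** *Assume that (3.2) holds at every point of $\mathcal Z$ and that $\Sigma(x)$ is nonempty and bounded for all $x\in X$. Then for every $\delta>0$ there is a homeomorphism $\vartheta:\mathcal Z\to X$ with $\|\vartheta(x,w)-x\|\le\delta$ on $\mathcal Z$.*

**Proof.** *Step 1.* For $x\in X$ and $t>0$, the inclusion $0\in\phi(x,w)+tw+N_W(w)$ has a unique solution $w_t$. Hence the equation $\Phi(x,s)+tP(s)=0$ has the unique solution

$$s_t(x):=w_t-\phi(x,w_t)-tw_t.$$

For $w\in\Sigma(x)$, monotonicity gives $\langle w_t,w_t-w\rangle\le0$, and so $\|w_t\|\le\|w\|$. By Lemma 3.4, $s_t(x)$ is bounded when $(t,x)$ is bounded. Consequently $s_t(x)$ is continuous in $(t,x)$, and the distance from $(x,s_t(x))$ to $\widetilde{\mathcal Z}$ tends to zero as $t\downarrow0$, uniformly on compact subsets of $X$.

*Step 2.* By Theorem 3.2 and Corollary 3.3, we can choose closed balls $D_1,D_2,\dots$ of radius at most one, centered on $\widetilde{\mathcal Z}$, with the following properties. Their interiors cover $\widetilde{\mathcal Z}$, and every bounded set meets only finitely many of them. On a neighborhood of each $D_i$ there is a Lipschitz chart $\Psi_i$ which either begins with $(\Phi,H)$, or begins with $\Phi$ while $H<0$ on $D_i$.

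Choose smooth functions $\chi_i\ge0$ supported in $\operatorname{int}D_i$ such that $\chi:=\sum_i\chi_i\le1$, with equality on an open set $\mathcal O\supseteq\widetilde{\mathcal Z}$.

By Lemma 3.4, the projections of the $D_i$ to $\mathbb R^n$ form a locally finite family. Hence, given numbers $\tau_i>0$, there is a smooth function $\varepsilon:\mathbb R^n\to(0,1]$ such that $\varepsilon+\|\nabla\varepsilon\|\le\tau_i$ on the projection of $D_i$ for all $i$, and

$$(x,s_t(x))\in\mathcal O\quad\text{for }x\in X,\ 0<t\le\varepsilon(x). \tag{3.4}$$

To obtain it, combine a locally finite, compactly supported partition of unity on $\mathbb R^n$ with sufficiently small positive coefficients.

*Step 3.* Put $\Phi_0:=\Phi$ and $\Phi_i:=\Phi+(\chi_1+\dots+\chi_i)\,\varepsilon(x)P(s)$. Let $\Psi_i'$ and $\Psi_i''$ arise from $\Psi_i$ by replacing $\Phi$ with $\Phi_{i-1}$ and $\Phi_i$, respectively. If $\tau_i$ is small, both are bi-Lipschitz on $D_i$, with lower Lipschitz constant at least half that of $\Psi_i$.

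These two embeddings of $D_i$ agree near its boundary. By the Jordan–Brouwer theorem they have the same image. Thus $\Theta_i:=(\Psi_i')^{-1}\circ\Psi_i''$, extended by the identity outside $D_i$, is a homeomorphism of $\mathbb R^{n+d}$. It satisfies $\Phi_{i-1}\circ\Theta_i=\Phi_i$ and maps $\{H\le0\}$ onto itself. For small $\tau_i$, it moves points by at most $2^{-i}\delta$. The required size of $\tau_i$ depends only on the balls, charts and cutoff functions, and on $\delta$. We fix such numbers $\tau_i$, and then $\varepsilon$.

On every bounded set the sequence $\Theta_1\circ\dots\circ\Theta_i$ is eventually constant, and its terms move points by at most $\delta$. Its limit $\Theta$ is therefore a homeomorphism with the same bound, and

$$\Theta^{-1}(\widetilde{\mathcal Z})=\{(x,s)\mid x\in X,\ \Phi(x,s)+\chi(x,s)\varepsilon(x)P(s)=0\}.$$

A point of this set either lies in $\widetilde{\mathcal Z}$ or has the form $(x,s_t(x))$ with $0<t\le\varepsilon(x)$. In both cases it lies in $\mathcal O$, where $\chi=1$. Together with (3.4), this shows that $\Theta^{-1}(\widetilde{\mathcal Z})$ is the graph of the continuous map $x\mapsto s_{\varepsilon(x)}(x)$ on $X$. The $x$-component of $\Theta^{-1}$ yields $\vartheta$. □

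## 4. The classical KKT reformulation

We now take

$$w:=(y,u),\qquad W:=\mathbb R^m\times\mathbb R^p_+,\qquad\phi(x,y,u):=(\mathcal L(x,y,u),-g(x,y)). \tag{4.1}$$

**Proposition 4.1.** *The data (4.1) satisfy the assumptions made at the beginning of Section 3. Moreover, $\mathcal Z=\mathcal C$, and (3.2) coincides with (1.6).*

**Proof.** The equality $\mathcal Z=\mathcal C$ is immediate. We have

$$J=\begin{pmatrix}\nabla_y\mathcal L&\nabla_yg^\top\\-\nabla_yg&0\end{pmatrix},\qquad B=\begin{pmatrix}\nabla_x\mathcal L\\-\nabla_xg\end{pmatrix}.$$

For $v=(\gamma,-\beta)$, convexity gives $v^\top Jv=\gamma^\top\nabla_y\mathcal L\,\gamma\ge0$ on $X\times W$. Furthermore,

$$B^\top v=\nabla_x\mathcal L^\top\gamma+\nabla_xg^\top\beta,\qquad J^\top v=(\nabla_y\mathcal L^\top\gamma+\nabla_yg^\top\beta,\ \nabla_yg\,\gamma).$$

The inclusion in (3.2) says that the first block of $J^\top v$ vanishes and that each pair $(a,b):=(-\nabla_yg_i\,\gamma,\beta_i)$ is normal to $\operatorname{gph}N_{\mathbb R_+}$ at $(\bar u_i,g_i(\bar x,\bar y))$. The latter means $a=0$ for $i\in\nu$, $b=0$ for $i\in\eta$, and $ab=0$ or $a<0<b$ for $i\in\mu$; cf. [1, Lemma 4.1]. These are the conditions in (1.6). □

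The results of Section 3.1 now take the following form.

**Theorem 4.2.** *Let (1.6) hold at $(\bar x,\bar y,\bar u)\in\mathcal C$. Then, near this point, $\mathcal C$ is an $n$-dimensional Lipschitz manifold with boundary $\mathcal C\cap\{H=0\}$. If $H(\bar x)<0$, a bi-Lipschitz coordinate system is given by*

$$\xi=x-\nabla_x\mathcal L(\bar x,\bar y,\bar u)^\top y+\nabla_xg(\bar x,\bar y)^\top u. \tag{4.2}$$

In the latter case, the classical reformulation is locally the unconstrained minimization of a Lipschitz function of $\xi\in\mathbb R^n$, even when neither $y$ nor $u$ is a function of $x$.

Convexity also simplifies the verification of (1.6). Multiplying its second equation by $\gamma$ gives a vanishing sum of nonnegative terms. Hence every solution of the system in (1.6) satisfies

$$\nabla_y\mathcal L\,\gamma=0,\qquad\nabla_yg^\top\beta=0. \tag{4.3}$$

**Example 4.3.** Let $X=\mathbb R$, and let the lower level problem be to minimize $xy_1+\frac12(y_1-y_2)^2$ over $[0,1]^2$. At every point of $\mathcal C$, (4.3) gives $\gamma_1=\gamma_2$ and $\beta=0$, while the first equation of (1.6) gives $\gamma_1=0$. So all assumptions of Theorem 1.3 hold. However, $S(0)$ is the whole diagonal of the square. The MPCC linear independence CQ also fails at the origin, where eight constraints are active in $\mathbb R^7$.

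**Example 4.4.** Theorem 4.2 is false without convexity. Let $X=\mathbb R$, $g(x,y)=-y$ and

$$f(x,y)=\tfrac12(y_1^2+y_2^2)+2y_1y_2+x(y_1+y_2).$$

At the origin, the equations in (1.6) give $\gamma_1+\gamma_2=0$ and $\beta=-\gamma=\nabla_yg\,\gamma$. The sign condition forces $\beta\ge0$, so $\beta=\gamma=0$ and (1.6) holds. But $\mathcal C$ consists of four rays from the origin. Their $(x,y)$-directions are $(1,0,0)$, $(-1,1,0)$, $(-1,0,1)$ and $(-3,1,1)$.

## 5. The primal KKT reformulation

We write $z:=(x,y)$. Since $\Lambda$ need not have a continuous selection, we collapse its values in finitely many stages, at each of which a selection is available.

### 5.1. Collapsing the multiplier sets

**Lemma 5.1.** *The set $\mathcal F^\circ$ is open in $\mathcal F$. The sets $\mathcal F^\circ$ and $\mathcal C^\circ$ are locally compact, and $\pi:\mathcal C^\circ\to\mathcal F^\circ$ is a proper surjection.*

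**Proof.** Let $\bar z\in\mathcal F^\circ$. For a small closed ball $D$ around $\bar z$, condition (1.5) holds on $\mathcal F\cap D$, and the sets $\Lambda(z)$ are nonempty and uniformly bounded there. Indeed, normalizing an unbounded sequence of multipliers at points tending to $\bar z$ would contradict (1.5). Since $\mathcal C$ is closed, $\pi^{-1}(D)$ is compact, and its image is $\mathcal F\cap D$.

The points of $\mathcal C$ at which (1.6) fails form a closed set, as one sees by normalizing $(\alpha,v)$ in (3.2). The part of this set in $\pi^{-1}(D)$ has a compact image that misses $\bar z$. After shrinking $D$, we therefore have $\mathcal F\cap D\subseteq\mathcal F^\circ$. All assertions follow. □

Let $\mathcal C^+$ and $\mathcal F^+$ be the one-point compactifications of $\mathcal C^\circ$ and $\mathcal F^\circ$. The added point $\infty$ is isolated if the set is already compact. Both spaces are metrizable, and $\pi$ extends continuously by $\pi(\infty):=\infty$.

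**Lemma 5.2.** *There are closed sets $\{\infty\}=A_0\subseteq A_1\subseteq\dots\subseteq A_r=\mathcal F^+$ such that, on each $T_l:=A_l\setminus A_{l-1}$, the index set $\{j\mid G_j(x)=0\}$ is constant and $\Lambda$ has a locally Lipschitz selection.*

**Proof.** For $I\subseteq\{1,\dots,p\}$, let $M_I$ be the set of $z\in\mathcal F^\circ$ that have a multiplier supported in $I$. Let $R_I$ be the set of $z\in\mathcal F^\circ$ at which the rows of $\nabla_yg_I(z)$ are linearly dependent. Both sets are closed in $\mathcal F^\circ$, the first because $\pi$ is proper. Together with the sets $\mathcal F^\circ\cap\{G_j=0\}$, they form a finite family.

Put two points in the same class if they belong to the same members of this family. List the classes $T_1,\dots,T_r$ so that the number of members containing a class does not increase. A limit point of $T_l$ in $\mathcal F^\circ$ lies in every member containing $T_l$, and hence in $T_l$ or in an earlier class. So $A_l:=\{\infty\}\cup T_1\cup\dots\cup T_l$ is closed.

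Choose $z\in T_l$ and a vertex of $\Lambda(z)$, with support $I$. Then $z\in M_I\setminus R_I$, and therefore $T_l\subseteq M_I\setminus R_I$. The required selection on $T_l$ is

$$c_I:=-(\nabla_yg_I\nabla_yg_I^\top)^{-1}\nabla_yg_I\,\nabla_yf,\qquad c_i:=0\quad(i\notin I).\qquad\square$$

Let $\mathcal C_l$ be the quotient of $\mathcal C^+$ in which each fiber $\pi^{-1}(z)$ with $z\in A_l$ is identified to a point. The equivalence relation is closed, so $\mathcal C_l$ is compact and metrizable. Fix a metric on it, and let $\pi_l:\mathcal C^+\to\mathcal C_l$ and $q_l:\mathcal C_{l-1}\to\mathcal C_l$ be the natural maps. Then

$$\mathcal C_0=\mathcal C^+,\qquad\mathcal C_r=\mathcal F^+,\qquad\pi=q_r\circ\dots\circ q_1. \tag{5.1}$$

Fix $l\ge1$, let $c$ be the selection on $T_l$, and put

$$\Omega:=\mathcal C^+\setminus\pi^{-1}(A_{l-1}),\qquad Y:=\pi^{-1}(T_l),\qquad e(z,u):=\|u-c(z)\|\ \text{ on }Y.$$

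The set $\Omega$ is open in $\mathcal C^\circ$, and $Y$ is closed in $\Omega$. We call a map $\sigma:Y\to Y$ *admissible* if it has the following two properties.

(a) For every $(z,u)\in Y$, we have $\sigma(z,u)=(z,u')$ with $u'$ on the segment $[u,c(z)]$.

(b) For every $\varepsilon>0$, the map $\sigma$ is the restriction of a homeomorphism $h$ of $\mathcal C^+$ that is the identity outside a compact subset of $\Omega$ and satisfies $\operatorname{dist}(\pi_l\circ h,\pi_l)<\varepsilon$.

An admissible map need not be onto $Y$. Compositions of admissible maps are admissible, by the triangle inequality.

**Lemma 5.3.** *For every $\bar\zeta\in Y$ there is an admissible map $\sigma$ such that $e(\sigma(\zeta))<e(\zeta)$ for all $\zeta\in Y$ near $\bar\zeta$ with $e(\zeta)>0$.*

**Proof.** Take the chart $\kappa$ of Corollary 3.3 on a neighborhood $U\subseteq\Omega$ of $\bar\zeta$. The active upper level indices are constant on $Y$. Hence $\kappa$ agrees on $U\cap Y$ with a linear map $L$ of $(z,u)$. If $\bar\zeta$ is a boundary point, the first row of $L$ is zero.

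Shrink $U$ so that $c$ is Lipschitz on $\pi(U\cap Y)$, and let $\tilde c$ be a Lipschitz extension of this restriction to $\mathbb R^{n+m}$. Choose a Lipschitz function $\chi\ge0$ on $\mathcal C$ with compact support in $U$ and $\chi(\bar\zeta)>0$. Consider the vector field

$$\kappa(z,u)\ \longmapsto\ \chi(z,u)\,L\big(0,\tilde c(z)-u\big) \tag{5.2}$$

on $\kappa(U)$. It is Lipschitz and compactly supported, and in the boundary case its first component vanishes. It therefore generates a flow of homeomorphisms of $\kappa(U)$. Transport this flow to $U$ and extend it by the identity to a flow $\Gamma_t$ on $\mathcal C^+$.

Let $(z,u_0)\in Y$ with $\chi(z,u_0)>0$. Since $\Lambda(z)$ is convex, it contains the segment $[u_0,c(z)]$. On this segment, the problem

$$\dot u=\chi(z,u)(c(z)-u),\qquad u(0)=u_0,$$

has a solution for all $t\ge0$. By uniqueness, the solution never reaches a zero of $\chi$. So $(z,u(t))$ stays in $U\cap Y$, where $\kappa=L$, and its image is an integral curve of (5.2). Thus $\Gamma_t(z,u_0)=(z,u(t))$ for $t\ge0$. Points with $\chi=0$ are fixed. It follows that $\sigma:=\Gamma_1|_Y$ satisfies (a), and that it strictly decreases $e$ wherever $\chi>0$ and $e>0$.

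To prove (b), multiply $\chi$ by $\max\{0,1-d(\cdot,Y)/\delta\}$, where $d$ is the Euclidean distance, and let $h_\delta$ be the resulting time-one map. It agrees with $\sigma$ on $Y$ and fixes every point with $d(\zeta,Y)\ge\delta$. The field has only been slowed down, so for each $\zeta$ we have $h_\delta(\zeta)=\Gamma_t(\zeta)$ for some $t\in[0,1]$.

The distance between $\pi_l(\Gamma_t(\zeta))$ and $\pi_l(\zeta)$ is a continuous function on the compact set $[0,1]\times\operatorname{supp}\chi$. It vanishes when $d(\zeta,Y)=0$, because then $\zeta\in Y$ and the forward orbit stays in one fiber of $\pi$. Hence $\operatorname{dist}(\pi_l\circ h_\delta,\pi_l)\to0$ as $\delta\downarrow0$. □

**Proposition 5.4.** *The map $q_l$ is a uniform limit of homeomorphisms that send $\infty$ to $\infty$.*

**Proof.** We verify the assumption of Theorem 2.2. Given $\varepsilon>0$, let

$$Q:=\{z\in A_l\mid\operatorname{diam}\pi_{l-1}(\pi^{-1}(z))\ge\varepsilon\}.$$

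This set is compact, since the diameter is upper semicontinuous in $z$, and it is contained in $T_l$. Cover the compact set $\pi^{-1}(Q)$ by finitely many neighborhoods from Lemma 5.3, and let $\sigma$ be the composition of the corresponding admissible maps.

By (a), a fixed point of $\sigma$ is fixed by every factor. Hence $e=0$ at each fixed point of $\sigma$ in $\pi^{-1}(Q)$. For $\zeta\in\pi^{-1}(Q)$, the iterates $\sigma^i(\zeta)$ move monotonically along a segment, so they converge to such a fixed point. The continuous functions $e\circ\sigma^i$ thus decrease to zero on $\pi^{-1}(Q)$, and by Dini's theorem they do so uniformly. Since $\pi_{l-1}$ is uniformly continuous on this set, for large $i$ we have

$$\operatorname{diam}\pi_{l-1}\big(\sigma^i(\pi^{-1}(z))\big)<\varepsilon \tag{5.3}$$

for all $z\in Q$. Inequality (5.3) also holds for $z\in T_l\setminus Q$, because $\sigma^i$ maps each fiber into itself.

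Extend $\sigma^i$ to a homeomorphism $h$ as in (b). The map $\pi_{l-1}$ identifies only points outside $\Omega$, and $h$ fixes all such points. So $h$ induces a homeomorphism $\bar h$ of $\mathcal C_{l-1}$ that fixes $\infty$ and satisfies $\operatorname{dist}(q_l\circ\bar h,q_l)<\varepsilon$. Every fiber of $q_l$ with more than one point has the form $\pi_{l-1}(\pi^{-1}(z))$ with $z\in T_l$. By (5.3), its image under $\bar h$ has diameter less than $\varepsilon$. □

**Proof of Theorem 1.2.** Openness was shown in Lemma 5.1. By (5.1) and Proposition 5.4, $\pi$ is a uniform limit of homeomorphisms $h_i:\mathcal C^+\to\mathcal F^+$ with $h_i(\infty)=\infty$. These restrict to homeomorphisms $\mathcal C^\circ\to\mathcal F^\circ$ that converge to $\pi$ uniformly on compact sets.

By Theorem 4.2, $\mathcal C^\circ$ is an $n$-manifold with boundary $\partial\mathcal C^\circ=\mathcal C^\circ\cap\{H=0\}$. Hence $\mathcal F^\circ$ is an $n$-manifold with boundary $\partial\mathcal F^\circ=h_i(\partial\mathcal C^\circ)$ for every $i$. Passing to the limit gives $\pi(\partial\mathcal C^\circ)\subseteq\partial\mathcal F^\circ$. Conversely, for $z\in\partial\mathcal F^\circ$, any cluster point of $h_i^{-1}(z)$ in $\mathcal C^+$ is mapped to $z$ by $\pi$ and belongs to $\partial\mathcal C^\circ$. So $\partial\mathcal F^\circ=\mathcal F^\circ\cap\{H=0\}$. □

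**Proof of Theorem 1.3.** Each $S(x)$ is nonempty and compact, and $\pi$ is a proper surjection. Hence the sets $\Sigma(x)$ for the data (4.1) are nonempty and compact. Theorem 3.5 with $\delta=1/i$ provides homeomorphisms $\vartheta_i:\mathcal C\to X$. With $h_i$ as above, $\pi\circ h_i^{-1}$ converges to the identity uniformly on $\mathcal F^+$. Therefore the homeomorphisms $\vartheta_i\circ h_i^{-1}:\mathcal F\to X$ converge to the projection, uniformly on compact sets. □

Taking $F_i:=F\circ h_i$ shows that the discrepancy between local solutions found in [2] disappears after an arbitrarily small continuous change of the objective.

**Corollary 5.5.** *Assume that every point of $\mathcal F$ is regular. Then there are continuous functions $F_i$ on $\mathcal C$, converging to $F\circ\pi$ uniformly on compact sets, such that $h_i$ maps the local (resp. global) minimizers of $F_i$ bijectively onto the local (resp. global) optimal solutions of (1.1).*

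**Remark 5.6.** Theorems 1.2 and 1.3 extend to lower level constraints $g(x,y)\in\mathcal K$, where $\mathcal K$ is a closed convex semialgebraic cone with polar $\mathcal K^-$ and $u^\top g(x,\cdot)$ is convex for $u\in\mathcal K^-$ and $x\in X$. This covers second-order cone and semidefinite constraints. In (1.5), let $\beta$ range over $N_{\mathcal K}(g(\bar x,\bar y))$, and replace (1.6) by (3.2) with $W=\mathbb R^m\times\mathcal K^-$.

Only Lemma 5.2 needs another argument. The set $\Lambda(z)$ depends semialgebraically on the value of the $C^1$ map $z\mapsto(g,\nabla_yg,\nabla_yf)(z)$. A semialgebraic set-valued mapping has a semialgebraic selection, and this selection is $C^1$ on each stratum of some finite stratification of the domain [21]. In the proof of Lemma 5.2, replace the sets $M_I$ and $R_I$ by the preimages of the closures of these strata. Each class then lies over a single stratum, and composition gives a locally Lipschitz selection.

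### 5.2. Limits of the results

In the following examples $X=\mathbb R^n$, the lower level problem is a linear program in $y\in\mathbb R^2$, and (1.5) holds everywhere. The first shows that (1.6) is needed at all multipliers.

**Example 5.7.** Let $n=2$ and consider the lower level problem

$$\text{minimize }y_2\ \text{ subject to }\pm(x_1+x_2y_1)-y_2\le0.$$

At the origin, $\Lambda=\{u\ge0\mid u_1+u_2=1\}$. The system in (1.6) reduces to $\beta=0$, $\gamma_2=0$ and $(u_1-u_2)\gamma_1=0$. So (1.6) holds at every multiplier except $(\frac12,\frac12)$. With $t:=x_1+x_2y_1$, the set $\mathcal F$ is given by $y_2=|t|$ and $tx_2=0$. In the coordinates $(t,x_2,y_1)$ it is the union of two crossing planes, which is not a manifold at the origin.

The second example separates the basic CQs of the two reformulations.

**Example 5.8.** Let $n=2$ and consider the lower level problem with four constraints

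$$\text{minimize }y_2\ \text{ subject to }\pm(1+y_1)x_1\pm(1-y_1)x_2-y_2\le0.$$

Put $\theta(x):=|x_1|-|x_2|$. For $|y_1|<1$ and small $b\in\mathbb R^2$, the inclusion $b\in\nabla_yf+N_{K(x)}(y)$ is equivalent to

$$\theta(x)=\frac{b_1}{1-b_2},\qquad y_2=|x_1|+|x_2|+y_1\theta(x).$$

The value of $\theta$ can be changed by any amount $\delta$ by moving $x$ a distance $|\delta|$. Hence the solution set has the Aubin property in $b$ at the origin. By the Mordukhovich criterion, the basic CQ holds there for the primal operator constraint of [1, Section 5], which requires $(x,y,-\nabla_yf)$ to lie in the graph of $(x,y)\mapsto N_{K(x)}(y)$. Nevertheless, near the origin $\mathcal F$ is homeomorphic to $\{|x_1|=|x_2|\}\times\mathbb R$, which is not a manifold.

The last example shows that $\mathcal F$ has no coordinates like (4.2), even at regular points.

**Example 5.9.** Let $n=3$, keep the constraints of Example 5.7, and take $f:=x_3y_1+y_2$. The $x_3$-component of the first equation in (1.6) gives $\gamma_1=0$, so the origin is regular. In the smooth coordinates $(t,x_2,x_3,y_1,y_2)$, the set $\mathcal F$ contains the points

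$$(\tau,a,-a,b,\tau)\quad\text{and}\quad(-\tau,a',a',0,\tau),\qquad\tau\ge0,\quad a,a',b\in\mathbb R.$$

Their differences, taken with both signs, fill the hyperplane $\{y_2=0\}$. The derivative at the origin of any $C^1$ map $\mathbb R^5\to\mathbb R^3$ has a kernel of dimension at least two, so it annihilates a nonzero difference. Scaling the two points towards the origin shows that the map is not bi-Lipschitz on any neighborhood of the origin in $\mathcal F$.

Whether $\mathcal F^\circ$ always has nonsmooth bi-Lipschitz charts is not decided here.
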